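# Exact entanglement transition in monitored quantum circuits conditioned on global time-reversal symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate exactly the entanglement transition of a one-dimensional monitored circuit whose gates, measurement positions and outcomes are mirror-symmetric in time. The gates are Haar random and act on sites of any dimension $q\ge2$. Each run uses a fresh circuit, the outcomes follow Born's rule, and the run is kept if its record is symmetric. For a time reversal that squares to $+1$, and in the limit of infinite depth at fixed size, we prove that the von Neumann entropy and all higher Rényi entropies obey a volume law below an explicit measurement rate $p_*$ and an area law above it. For qubits, $p_*=(7-\sqrt{34})/5$. At $p_*$ the entropies grow at least logarithmically. The mean purities are Pfaffians, and their decay length diverges with the Ising exponent $\nu=1$. The main tool is an inequality that bounds the tail of a Schmidt spectrum by a signed sum of purities, which gives the area law up to the critical point without a replica limit. For a time reversal that squares to $-1$ we determine only the decay rate of the probability to keep a run, and show that it detects the same $p_*$.

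## I. Introduction

Local interactions entangle the parts of a many-body system, while local measurements disentangle them. In monitored random circuits this competition produces a transition from a volume law to an area law for the entanglement of individual trajectories [1–3]. For generic one-dimensional circuits of finite local dimension, the critical rate and the exponents are known only numerically [4]. The obstacle is that the entropy is a nonlinear function of a state that must be normalised separately for every measurement record. Averages therefore involve a continuation in the number of replicas [5,6].

The problem with two replicas is much simpler. Bao, Choi and Altman mapped it to an Ising model and located its critical point [5], and the domain walls of this model have been used to describe the volume-law phase [7,8]. The result is a purity averaged with squared Born probabilities [5,9,10], which is normally treated as a proxy for the entanglement. Even with these weights, a large mean purity does not by itself bound the von Neumann entropy.

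A separate line of work asks how the transition depends on symmetry. Kalsi, Romito and Schomerus [11] compared circuits built from Dyson's circular unitary, orthogonal and symplectic ensembles (CUE, COE and CSE), and found numerically that the critical rate shifts. They proposed imposing time reversal on the circuit as a whole, and extending it to the measurements. Khanna, Kumar, Vasseur and Ludwig [12] studied such circuits with COE gates. From replica symmetries and numerics they concluded that the universality class changes only if the outcomes, too, are mirror-symmetric. They left the symplectic case for future work.

In this work, we show that a circuit with this global symmetry has an exactly solvable transition. We take CUE gates, and condition the whole experiment on a symmetric record. In the orthogonal class, the quasistationary entropies of every index $n\ge1$ change from a volume law to an area law at

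$$p_*=1-\frac{\sqrt{2q^4+2}-2}{(q-1)(q^2+1)}.\tag{1}$$

Equation (1) is the critical point of the two-replica Ising model in our parametrisation. What is new is that it governs the von Neumann entropy of the normalised output of a single circuit. This rests on two results. First, at large depth the two halves of the circuit act as two copies of the output state. Second, the mean purities of *all* subsystems, taken together, control the tail of the Schmidt spectrum throughout the disordered phase. We know of no earlier rigorous determination of such a critical rate for a one-dimensional Haar circuit at finite $q$.

The conditioning reweights the gates and measurement positions as well as the outcomes. Our results therefore do not give the critical rate of the unconditioned circuits of Ref. [11], or of an ensemble that is normalised separately for each circuit. Nor do we make a claim about the numerical exponents of Ref. [12].

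Section II derives the entanglement bounds, which do not refer to a circuit. Section III defines the model, and states and proves the results on the transition. Section IV contains our conclusions, and Appendix A gives the free-fermion calculation.

## II. Entanglement bounds from purities

For a pure state $u$ and a subsystem $Y$, we write

$$\mathcal P_Y=\operatorname{tr}\rho_Y^2=\langle u\otimes u|F_Y|u\otimes u\rangle ,$$

where $F_Y$ swaps the two copies of $Y$. Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $\rho_X$. We denote their Rényi entropies by $S_n$, so that $S_1$ is the von Neumann entropy, and their tail by

$$\epsilon_X(R)=\sum_{j>R}\mu_j .$$

Since $S_n$ decreases with $n$ and $S_\infty\ge S_2/2$, a small purity makes all these entropies large. The converse fails: an equal superposition of a product state and a random state has purity near $1/4$ and extensive $S_1$. We obtain an upper bound in two steps, first for a fixed state and then for an ensemble.

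### A. Entanglement of a fixed state

**Lemma 1.** *Let $u$ be a unit vector on subsystems $X,B_1,\dots,B_s,Z$, and let $d_B$ be the dimension of $B_1\cdots B_s$. Then*

$$\epsilon_X(d_B)^2\le\sum_Y\big(\mathcal P_Y-\mathcal P_{Y\cup X}\big),\tag{2}$$

*where $Y$ runs over all $2^s$ unions of the $B_j$.*

The right-hand side is a shadow sum of the kind studied by Rains [13]. The idea of measuring a buffer region is familiar from localisable entanglement [14], and random measurements enter the area law of Ref. [15].

*Proof.* Choose an orthonormal basis in each $B_j$, and expand $u=\sum_b|b\rangle\otimes u_b$ in the product basis, with $u_b$ on $XZ$. Put $w_b=\|u_b\|^2$, and let $\mu(b)$ be the largest squared Schmidt coefficient of $u_b$.

Replacing each $u_b$ by its leading Schmidt term gives a vector of Schmidt rank at most $d_B$ between $X$ and the rest. The minimal squared distance from $u$ to such vectors is $\epsilon_X(d_B)$. Hence $\epsilon_X(d_B)\le\sum_b[w_b-\mu(b)]$. Furthermore,

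$$y_b:=\langle u_b\otimes u_b|1-F_X|u_b\otimes u_b\rangle\ge w_b^2-w_b\,\mu(b)\ge[w_b-\mu(b)]^2 .$$

The Cauchy–Schwarz inequality gives $\epsilon_X(d_B)^2\le d_B\sum_by_b$.

Now average this over independent Haar-random bases of the $B_j$, whose dimensions are $d_j$. The operator $\sum_b(|b\rangle\langle b|)^{\otimes2}$ becomes $\prod_j(1+F_{B_j})/(d_j+1)$. The operator $(1-F_X)\prod_j(1+F_{B_j})$ is positive semidefinite, so the factors $d_j/(d_j+1)$ may be replaced by one. Expanding the product gives (2). ∎

### B. Entanglement of random states

Consider a ring of $N$ cells of dimension $d$, in which bond $x$ joins cells $x$ and $x+1$. For a union $Y$ of cells, let $\partial Y$ be the set of its boundary bonds. Given a function $G$ and a set $D=\{x_1<x_2<\dots\}\subset\{1,\dots,N\}$, let $G_D$ be the antisymmetric matrix with entries $G(x_j-x_i)$ for $i<j$. The empty Pfaffian equals one.

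**Lemma 2.** *Suppose that a random pure state satisfies $\overline{\mathcal P_Y}=\operatorname{Pf}G_{\partial Y}$ for all unions $Y$ of cells, where*

$$|G(n)-\kappa^2|\le C_0e^{-c_0\min(n,N-n)}\qquad(0<n<N)\tag{3}$$

*with $0<\kappa<1$ and $c_0>0$. Then every interval $X$ of at most $N/2$ cells obeys*

$$\overline{\epsilon_X(R)}\le CR^{-c},\qquad \overline{S_1}\le C,$$

*where $C,c>0$ depend only on $d,\kappa,C_0,c_0$.*

*Proof.* Put $h=(1+\kappa)/(1-\kappa)$, and fix an integer $w$ so large that

$$\vartheta:=C_0\sum_{t\ge1}h^{t+1}e^{-c_0wt}\le\kappa^2/4 .$$

With $R_r=d^{(2r+1)w}$, we claim that

$$\overline{\epsilon_X(R_r)}\le e^{-(r+1)\kappa^2/4}\qquad(r=0,1,\dots).\tag{4}$$

The left-hand side vanishes if $X$ has at most $(2r+1)w$ cells. Otherwise both $X$ and its complement are longer than this. Place $r$ consecutive buffers $B_j$ of $w$ cells on each side of $X$, and call the remainder $Z$. The ring now consists of $2r+2$ arcs, each of at least $w$ cells. They are separated by $r+1$ cuts on either side of $X$. Give the cuts on one side the sign $\sigma_i=-1$, and the others the sign $\sigma_i=+1$.

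Unions of arcs that omit $Z$ correspond, through their boundaries, to even sets $D$ of cuts. Such a union contains $X$ exactly when $\sigma^D:=\prod_{i\in D}\sigma_i=-1$. Since $d_B\le R_r$, Lemma 1 gives

$$\overline{\epsilon_X(R_r)^2}\le\mathcal Z:=\sum_{D\ \mathrm{even}}\sigma^D\operatorname{Pf}G_D .$$

Write $G=\kappa^2+E$. An antisymmetric matrix of size $2k$ whose upper entries all equal $\kappa^2$ has Pfaffian $\kappa^{2k}$. The expansion of the Pfaffian of a sum [16] therefore reads

$$\operatorname{Pf}G_D=\sum_{I\subset D,\ I\ \mathrm{even}}\operatorname{Pf}E_I\prod_{j\in D\setminus I}\kappa\tau_j,\qquad\tau_j=(-1)^{\#\{i\in I:\,i>j\}} .$$

Summing over $D$ at fixed $I$, we obtain

$$\mathcal Z=\sum_{I\ \mathrm{even}}\sigma^I\operatorname{Pf}E_I\;\frac12\sum_\pm\prod_{j\notin I}(1\pm\kappa\sigma_j\tau_j).\tag{5}$$

The term $I=\emptyset$ equals $(1-\kappa^2)^{r+1}$.

For the other terms, expand $\operatorname{Pf}E_I$ over the pairings of $I$. Consider a pair at distance $t$ in the cyclic order of the cuts. By (3), its entry of $E$ is at most $C_0e^{-c_0wt}$ in modulus. Mark the $t+1$ cuts on a shortest closed arc joining the pair. The contribution of this pair to $\tau_j$ is the same for all cuts $j$ outside the arc. Hence, once this is done for every pair, $\tau_j$ is constant on the unmarked cuts.

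Extending that constant to all cuts would give the product $(1-\kappa^2)^{r+1}$, for either sign in (5). Each marked cut increases the product by at most a factor $h$. There are at most $2r+2$ pairs at any given distance, so

$$\mathcal Z\le(1-\kappa^2)^{r+1}\prod_{\text{pairs}}\big(1+C_0h^{t+1}e^{-c_0wt}\big)\le e^{-(r+1)\kappa^2+(2r+2)\vartheta}\le e^{-(r+1)\kappa^2/2}.$$

Jensen's inequality now proves (4), and the power-law bound on the tail follows.

Finally, the relative entropy of $\mu_j$ with respect to the distribution $6/(\pi j)^2$ is nonnegative. Therefore

$$S_1\le\ln\frac{\pi^2}6+2\sum_j\mu_j\ln j\le\ln\frac{\pi^2}6+2\ln R_0+2\sum_{r\ge0}\epsilon_X(R_r)\ln\frac{R_{r+1}}{R_r},$$

whose average is bounded by (4). ∎

The lemma allows arbitrarily small $\kappa$ and $c_0$. This is why it will apply arbitrarily close to the critical point.

## III. Entanglement transition

### A. Model

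We take a ring of $L=2N\ge4$ sites of dimension $q\ge2$, and a rate $0<p<1$. A layer applies independent CUE gates to neighbouring pairs of sites, and then measures each site in the computational basis with probability $p$. The pairing alternates between layers. Let $M$ be the product of the gates and outcome projectors of $T$ layers.

Time reversal is complex conjugation followed by $J=\bigotimes_iJ_i$, where each $J_i$ is a signed permutation matrix with $J_i^{\mathsf T}=\pm J_i$. Then $J^{\mathsf T}=\eta J$, and time reversal squares to $\eta=\pm1$. These two cases are the orthogonal and the symplectic class. The reverse of an operator is $O^R=JO^{\mathsf T}J^{-1}$.

A run starts from an arbitrary pure state $\psi$. It draws the gates and measurement positions of $M$, and applies their mirror image, then a central unitary $U_0=U_0^R$, and then the layers themselves. All outcomes follow Born's rule. The run is kept if the outcomes in the two halves are mirror images, in which case its Kraus operator is

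$$K=M\,U_0\,M^R=K^R .$$

The unitary $U_0$ may be fixed, or random and independent of $M$. For $J=1$ it can be a layer of COE gates. For qubits with $J=(i\sigma_y\otimes1)^{\otimes N}$ it can be a layer of CSE gates, and then $\eta=(-1)^N$.

Let $\mathbb E$ denote the average over gates and positions, combined with the sum over the outcomes in $M$. The probability to keep a run, and the average of a function $\Phi$ of the output over kept runs, are

$$W_\eta(T)=\mathbb E\|K\psi\|^2,\qquad\overline\Phi=\frac1{W_\eta(T)}\,\mathbb E\Big[\|K\psi\|^2\,\Phi\Big(\frac{K\psi}{\|K\psi\|}\Big)\Big].\tag{6}$$

We shift the site labels by one after each layer of $M$, so that every layer acts on the *cells* $(2j-1,2j)$. This only translates the output and changes the arbitrary input. We consider intervals made of whole cells. Moving the two ends by one site changes an entropy by at most $2\ln q$.

### B. Analytical results

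Define

$$\zeta=\frac q{q^2+1},\qquad v=\frac{q^2-1}{q^2+1},\qquad b=\frac p{q+1},\qquad a=1-p+b,$$

$$\alpha=a^2+2\zeta ab,\qquad\gamma=b^2+2\zeta ab,\qquad\delta=ab+\zeta(a^2+b^2),\qquad m=\alpha-\gamma .\tag{7}$$

These satisfy $v^2=1-4\zeta^2$ and $\delta^2-\alpha\gamma=\zeta^2m^2$.

In terms of $r=b/a$ we have $2\delta/m=[2r+2\zeta(1+r^2)]/(1-r^2)$. This ratio increases with $p$, with positive derivative, from $2\zeta<1$ to infinity. It equals one when $(q+1)^2r^2+2(q^2+1)r=(q-1)^2$, which is the rate $p_*$ of Eq. (1). We also set

$$\cosh\frac1\xi=\frac{\delta-v\sqrt{\alpha\gamma}}{2\zeta^2m},\qquad\kappa^2=\max\Big(0,\frac{4\delta^2-m^2}{4\alpha\gamma}\Big).\tag{8}$$

In the following theorems, all constants depend only on $p$ and $q$.

**Theorem 1 (orthogonal class).** *Let $\eta=+1$. As $T\to\infty$ at fixed $L$, the joint distribution of the entanglement spectra in the ensemble (6) converges to a limit that is independent of $\psi$ and $U_0$. In this limit, the following holds for every interval $X$ of whole cells with $2\le\ell\le L/2$ sites.*

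*(a) If $p<p_*$, then $\overline{\mathcal P_X}\le Ce^{-\ell/\xi}$. For every $x>0$, with probability at least $1-Ce^{-x}$,*

$$S_1\ge\ell/\xi-x\qquad\text{and}\qquad S_n\ge\tfrac12(\ell/\xi-x)\quad\text{for all }n\ge1 .$$

*(b) If $p=p_*$, then*

$$\overline{\mathcal P_X}=\frac{2}{vL\sin(\pi\ell/L)}+O(\ell^{-3}).$$

*Consequently $\overline{S_1}\ge\ln\ell-C$, and $\overline{S_n}\ge\frac12\ln\ell-C$ for all $n\ge1$.*

*(c) If $p>p_*$, then $\overline{S_n}\le C$ for all $n\ge1$. Moreover, $\overline{\epsilon_X(R)}\le CR^{-c}$ and $|\overline{\mathcal P_X}-\kappa^2|\le Ce^{-\ell/\xi}$.*

*For $p\ne p_*$ and $L\to\infty$, the length $\xi$ is the exact decay length of $\overline{\mathcal P_X}-\kappa^2$. It diverges in proportion to $|p-p_*|^{-1}$.*

In the symplectic class, $KJ$ is antisymmetric, so the singular values of $K$ form Kramers pairs. The next result gives the cost in probability of maintaining this degeneracy.

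**Theorem 2 (symplectic class).** *Let $q$ be even, so that both classes exist. The limit $\Gamma_L=\lim_{T\to\infty}T^{-1}\ln[W_+(T)/W_-(T)]$ exists, is positive, and is independent of the inputs and central unitaries. It satisfies*

$$\Gamma_L=\begin{cases}O(Le^{-L/\xi}),&p<p_*,\\[2pt] \dfrac{\pi v}{4L}+O(L^{-3}),&p=p_*,\\[6pt] \ln(2\delta/m)+O(Le^{-L/\xi}),&p>p_* .\end{cases}$$

The critical value has the conformal form $2\pi vx/L$ with the Ising spin dimension $x=1/8$. The velocity $v$ coincides with the butterfly velocity of the unmonitored circuit [17].

### C. Dynamics of two copies

We begin with the standard mapping to Ising spins [5,17]. For a single layer $M_1$, let

$$\mathcal E(\Omega)=\mathbb E\,(M_1\otimes M_1)\,\Omega\,(M_1\otimes M_1)^\dagger .$$

This positive map preserves the symmetric and antisymmetric sectors, whose projectors we call $\Pi_\pm$. For $s\in\{\pm1\}^N$, put $f_\Omega(s)=\operatorname{tr}(F_Y\Omega)$, where $Y$ consists of the cells with $s_j=-1$. In the sector $\eta$ we have $f_\Omega(-s)=\eta f_\Omega(s)$. The gate average is the orthogonal projection onto the span of these $F_Y$, so $\mathcal E(\Omega)$ is a linear function of $f_\Omega$.

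Now propagate $F_Y$ backwards through a layer. On one site, the measurement sends $O\in\{1,F\}$ to $(1-p)O+p\sum_i|ii\rangle\langle ii|$. The gate average depends only on the overlaps with $1$ and $F$, so the sum may be replaced by $(1+F)/(q+1)$. Thus $1\to a+bF$ and $F\to aF+b$. The gate average fixes $1\otimes1$ and $F\otimes F$, and sends both $F\otimes1$ and $1\otimes F$ to $\zeta(1+F\otimes F)$.

It follows that $f_{\mathcal E(\Omega)}=\mathcal Tf_\Omega$, where

$$(\mathcal Tf)(s)=\sum_{s'}f(s')\prod_{j=1}^N t(s_j';s_j,s_{j+1}),\qquad t=\begin{cases}\alpha,&s_j=s_{j+1}=s_j',\\ \gamma,&s_j=s_{j+1}\ne s_j',\\ \delta,&s_j\ne s_{j+1}.\end{cases}\tag{9}$$

Let $\mathcal K_\eta=\{k\in(-\pi,\pi]:e^{ikN}=-\eta\}$. For an odd function $g$ on this set, vanishing at $0$ and $\pi$ if they belong to it, put

$$G(n)=\frac1N\sum_{k\in\mathcal K_\eta}g(k)\sin kn .\tag{10}$$

Let $f_g$ be the function of parity $\eta$ that equals $\operatorname{Pf}G_{\partial Y}$ when $s_1=+1$. Finally, define

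$$\mathsf B(k)=\begin{pmatrix}\Delta(k)&2\alpha\gamma\sin k\\2\delta^2\sin k&4\delta^2\cos^2(k/2)\end{pmatrix},\qquad\Delta(k)=\alpha^2+\gamma^2-2\alpha\gamma\cos k .$$

**Lemma 3.** *Let $\alpha>\gamma>0$ and $\delta>0$ be arbitrary, and let $g\ge0$ on $(0,\pi)$. Then $\mathcal Tf_g=z f_{g'}$, where*

$$z(k)\binom1{g'(k)}=\mathsf B(k)\binom1{g(k)} .$$

*Here $z$ is the product of the $z(k)$ over $k\in\mathcal K_\eta\cap(0,\pi)$, multiplied by $\alpha-\gamma$ if $0\in\mathcal K_\eta$ and by $\alpha+\gamma$ if $\pi\in\mathcal K_\eta$.*

This is an explicit form of the Pfaffian structure of planar Ising models [18], and is proved in Appendix A. Let $\lambda(k)$ be the larger eigenvalue of $\mathsf B(k)$, and put

$$\Lambda_+=\prod_{k\in\mathcal K_+}\lambda(k)^{1/2},\qquad\Lambda_-=\frac m{\lambda(0)^{1/2}}\prod_{k\in\mathcal K_-}\lambda(k)^{1/2},\qquad g_*(k)=\frac{\lambda(k)-\Delta(k)}{2\alpha\gamma\sin k}.\tag{11}$$

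**Lemma 4.** *Fix $L$, and let $\Omega\ge0$ be nonzero and supported in the sector $\eta$. Then $\operatorname{tr}\mathcal E^t(\Omega)$ lies between two positive multiples of $\Lambda_\eta^t$, and $\Lambda_-<\Lambda_+$. For $\eta=+1$, the operator $\Lambda_+^{-t}\mathcal E^t(\Omega)$ converges to a positive multiple of a density matrix $\Omega_*$, which is independent of $\Omega$ and has $f_{\Omega_*}=f_{g_*}$.*

*Proof.* First take $\Omega=\Pi_\eta$. If $Y$ has $n$ cells, then $f_\Omega$ is proportional to $q^{-2n}+\eta q^{-2(N-n)}$. This is the image of $f_{g=0}$ under the matrix (9) with weights $(\alpha,\gamma,\delta)=(1,q^{-2},q^{-1})$. By Lemma 3, it is a positive multiple of some $f_g$ with $g\ge0$.

We now iterate Lemma 3 with the weights (7). For $0<k<\pi$ the matrix $\mathsf B(k)$ has positive entries. Hence $g$ converges to $g_*$, and the trace $f(+,\dots,+)$ is asymptotic to a positive multiple of $\Lambda_\eta^t$.

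The matrix $\mathcal T$ also has positive entries, and it commutes with the global spin flip. By the Perron–Frobenius theorem, its dominant eigenvalue is simple and has even eigenvectors. Since $f_{\Pi_+}>0$, this eigenvalue is $\Lambda_+$, with right eigenvector $f_{g_*}$. It follows that $\Lambda_-<\Lambda_+$.

For general $\Omega$, consider first the map $\mathcal E_0$ without measurements. In fixed site labels it alternates between two orthogonal projections. The swaps of different sets of sites are linearly independent, so the ranges of these projections intersect in the span of $\Pi_\pm$. Thus $\mathcal E_0^t(\Omega)$ converges to a positive multiple of $\Pi_\eta$.

Since $\mathcal E^t(\Omega)\ge(1-p)^{Lt}\mathcal E_0^t(\Omega)$, there are $t_0$ and $c_1,c_2>0$ with

$$c_1\Pi_\eta\le\mathcal E^{t_0}(\Omega)\le c_2\Pi_\eta .$$

This proves the trace bounds. For $\eta=+1$, the Perron–Frobenius theorem gives $\Lambda_+^{-t}\mathcal T^tf_\Omega\to c_3f_{g_*}$, and the trace bounds give $c_3>0$. The operators converge because $\mathcal E(\Omega)$ is a linear function of $f_\Omega$. ∎

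### D. The quasistationary state of a single circuit

We now connect the two copies to the experiment (6). Put $A=U_0J$, so that $A^{\mathsf T}=\eta A$. For a central layer of CSE gates, $A$ is, up to a phase, a tensor product of the antisymmetric matrices of Ref. [11]. Absorbing $J^{-1}$ into $\psi$, and viewing matrices as vectors of the doubled space, we have

$$K=MAM^{\mathsf T}=(M\otimes M)A .$$

Let $\Omega_0=|A\rangle\langle A|$, averaged over $U_0$ if that is random.

Let $P$ be a tensor product of powers of the clock and shift matrices. The substitution $M\to PM$ leaves $\mathbb E$ invariant, because $P$ permutes the last outcomes and is then absorbed by the last gates. It sends $K\psi$ to $PKP^{\mathsf T}\psi$. On average over $P$, the state $P^{\mathsf T}\psi$ is maximally mixed. Hence

$$W_\eta(T)=q^{-L}\,\mathbb E\|K\|_2^2=q^{-L}\operatorname{tr}\mathcal E^T(\Omega_0).\tag{12}$$

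**Lemma 5.** *For $\eta=+1$, the joint distribution of the entanglement spectra converges as $T\to\infty$, independently of $\psi$ and $U_0$. In the limit, $\overline{\mathcal P_Y}=\operatorname{Pf}G_{\partial Y}$ for all unions $Y$ of cells, where $G$ is given by (10) with $g=g_*$.*

*Proof.* Let $\mathbb Q_T$ be the normalised average with weight $\|K\|_2^2$, and put $\Psi=K/\|K\|_2$. Let $\Phi$ be a continuous function of the entanglement spectra. It is unchanged by $P$, so the same substitution gives $\overline\Phi=\mathbb Q_T\tilde\Phi(\Psi)$, where

$$\tilde\Phi(\Psi)=q^L\operatorname*{avg}_P\ \|\Psi P^{\mathsf T}\psi\|^2\,\Phi\Big(\frac{\Psi P^{\mathsf T}\psi}{\|\Psi P^{\mathsf T}\psi\|}\Big).$$

Terms of zero norm are set to zero. The function $\tilde\Phi$ is uniformly continuous on the unit sphere, with a modulus independent of $\psi$. If $\Psi=uu^{\mathsf T}$ up to a phase, then $\tilde\Phi(\Psi)=\Phi(u)$.

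We next show that $\Psi$ approaches this form. Write $M=M'M''$, where $M'$ comprises the last $t$ layers. Let $x_1\ge x_2$ be the two largest singular values of $M'$, and let $u_t$ be a leading left singular vector. The part of $M'\otimes M'$ whose output is orthogonal to $u_t\otimes u_t$ has norm $x_1x_2$. Moreover,

$$x_1^2x_2^2\le\operatorname{tr}\big[(M'\otimes M')\Pi_-(M'\otimes M')^\dagger\big].$$

Since $\mathbb E$ factorises over $M'$ and $M''$, Lemma 4 gives

$$\mathbb Q_T\big[1-|\langle u_t\otimes u_t|\Psi\rangle|^2\big]\le\frac{\operatorname{tr}\mathcal E^t(\Pi_-)\,\operatorname{tr}\mathcal E^{T-t}(\Omega_0)}{\operatorname{tr}\mathcal E^T(\Omega_0)}\le C'\Big(\frac{\Lambda_-}{\Lambda_+}\Big)^t,\tag{13}$$

where $C'$ is independent of $t$ and $T$. Thus $\overline\Phi-\mathbb Q_T\Phi(u_t)\to0$ as $t\to\infty$, uniformly in $T\ge t$.

At fixed $t$, Lemma 4 also shows that the weight of $M'$ under $\mathbb Q_T$ converges uniformly, as $T\to\infty$, to

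$$\Lambda_+^{-t}\operatorname{tr}\big[(M'\otimes M')\Omega_*(M'\otimes M')^\dagger\big].$$

This involves neither $\psi$ nor $U_0$. Taking first $T\to\infty$ and then $t\to\infty$ proves the convergence of $\overline\Phi$ to a limit independent of both.

For $\Phi=\mathcal P_Y$, the continuous functions $\tilde\Phi(\Psi)$ and $\langle\Psi|F_Y|\Psi\rangle$ agree on all vectors $u\otimes u$. By (13), their averages have the same limit, which is $\operatorname{tr}(F_Y\Omega_*)$. ∎

By compactness, the limiting spectra are those of a random pure state, so the bounds of Section II apply to them.

### E. Volume law, critical point and area law

We can now prove Theorem 1. For an interval of $n=\ell/2$ cells, Lemma 5 gives $\overline{\mathcal P_X}=G(n)$.

With $y=\cos(k/2)$, we find

$$\operatorname{tr}\mathsf B=(\alpha+\gamma)^2+4\zeta^2m^2y^2,\qquad\det\mathsf B=4\delta^2m^2y^2 .$$

The discriminant therefore factorises as

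$$(\operatorname{tr}\mathsf B)^2-4\det\mathsf B=16\zeta^4m^4(y^2-y_-^2)(y^2-y_+^2),\qquad y_\pm=\frac{\delta\pm v\sqrt{\alpha\gamma}}{2\zeta^2m}.\tag{14}$$

Here $y_+y_-=(\alpha+\gamma)^2/(4\zeta^2m^2)>1$, so $y_+>1$. Furthermore,

$$4\zeta^2m^2(y_--1)(y_+-1)=(m-2\delta)^2 .$$

Hence $y_-=\cosh(1/\xi)\ge1$, with equality only at $p_*$, and $1/\xi$ vanishes linearly there.

If an odd periodic function $g$ has Fourier coefficients $\hat g(n)=\pi^{-1}\int_0^\pi g(k)\sin kn\,dk$, the sum (10) for $\eta=+1$ equals

$$\sum_{l\in\mathbb Z}(-1)^l\hat g(n+lN).\tag{15}$$

*Away from the critical point.* By (14), $\lambda(k)$ is periodic and analytic in the strip $|\operatorname{Im}k|<2/\xi$, and continuous up to its boundary. Within the strip, $g_*$ can have poles only at $k=0$ and $k=\pi$, modulo $2\pi$.

At $k=\pi$ we have $\lambda=\Delta$, so there is no pole. At $k=0$ we have $\Delta=m^2$ and $\lambda=\max(m^2,4\delta^2)$, so the residue is $2\kappa^2$. Therefore $g_*-\kappa^2\cot(k/2)$ is analytic and bounded in the strip, and its Fourier coefficients are $O(e^{-2|n|/\xi})$.

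The subtracted term contributes exactly $\kappa^2$ to $G(n)$ for $0<n<N$, because

$$\cot(k/2)\sin kn=1+2\sum_{j=1}^{n-1}\cos jk+\cos nk$$

and each cosine sums to zero over $\mathcal K_+$. Equation (15) now gives

$$|G(n)-\kappa^2|\le Ce^{-2\min(n,N-n)/\xi}.\tag{16}$$

Since $y_-<y_+$, the only singularities on the boundary of the strip are square-root branch points at $k=\pm2i/\xi$. By Darboux's theorem, $\lim_{N\to\infty}G(n)-\kappa^2$ is asymptotic to a nonzero multiple of $n^{-3/2}e^{-2n/\xi}$. So $\xi$ is the exact decay length. The power $3/2$ agrees with Refs. [7,8].

For $p<p_*$ we have $\kappa=0$. Equation (16) and Markov's inequality give

$$\operatorname{Prob}(S_2\le\ell/\xi-x)\le Ce^{-x}.$$

Together with $S_1\ge S_2$ and $S_n\ge S_2/2$, this proves (a).

For $p>p_*$ we have $\kappa>0$ and $1-\kappa^2=m^2v^2/(4\alpha\gamma)>0$. Equation (16) is then the hypothesis (3), with constants independent of $L$. Lemma 2 with $d=q^2$, together with $S_n\le S_1$, proves (c).

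*At the critical point.* Now $y_-=1$, and the square root of (14) is $\sin(k/2)$ times a smooth function on $[0,\pi]$. Hence $g_*$ is smooth on this interval, with $g_*(\pi)=0$. It solves the eigenvector equation

$$2\alpha\gamma\sin k\;g_*^2+(\Delta-4\delta^2y^2)\,g_*-2\delta^2\sin k=0 .$$

The middle coefficient is $O(k^2)$ when $m=2\delta$, so $g_*(0^+)=\delta/\sqrt{\alpha\gamma}=1/v$.

Integration by parts gives $\hat g_*(n)=1/(\pi vn)+O(|n|^{-3})$. The set $\mathcal K_+$ avoids the jump at $k=0$, so (15) still holds, summed symmetrically. For $n\le N/2$ it yields

$$G(n)=\frac1{vN\sin(\pi n/N)}+O(n^{-3}).$$

Jensen's inequality $\overline{S_2}\ge-\ln\overline{\mathcal P_X}$ completes the proof of (b), and of Theorem 1. ∎

### F. The symplectic class

Equation (12) and Lemma 4 give $\Gamma_L=\ln(\Lambda_+/\Lambda_-)>0$. Let $\varphi(n)=\pi^{-1}\int_0^\pi\ln\lambda(k)\cos kn\,dk$. Inserting the Fourier series of $\ln\lambda$ into (11), we obtain

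$$\Gamma_L=\frac12\ln\frac{\lambda(0)}{m^2}-N\sum_{l\in\mathbb Z,\ l\ \mathrm{odd}}\varphi(lN).$$

The first term vanishes for $p\le p_*$, and equals $\ln(2\delta/m)$ otherwise.

For $p\ne p_*$, the function $\lambda$ has no zero in the closed strip. Indeed, $\det\mathsf B$ vanishes only at $k=\pi$ modulo $2\pi$, where $\lambda=(\alpha+\gamma)^2$. Hence $\varphi(n)=O(e^{-2|n|/\xi})$, and the second term is $O(Le^{-L/\xi})$.

At $p_*$, the relation $\lambda=\Delta+2\alpha\gamma g_*\sin k$ shows that $\ln\lambda$ has slope $2\alpha\gamma/(vm^2)=v/2$ at $k=0^+$. Its slope at $\pi$ is zero. Integration by parts gives

$$\varphi(n)=-\frac v{2\pi n^2}+O(n^{-4}).$$

Since the sum of $l^{-2}$ over all odd integers is $\pi^2/4$, we find $\Gamma_L=\pi v/(8N)+O(N^{-3})$. This proves Theorem 2. ∎

## IV. Conclusions

We have shown that conditioning a monitored Haar circuit on global time-reversal symmetry, in the orthogonal class, gives a quasistationary entanglement transition whose location is known exactly for every local dimension. The von Neumann entropy and all higher Rényi entropies obey a volume law for $p<p_*$, and an area law precisely for $p>p_*$. The mean purity has Ising critical behaviour, and the same point controls the relative weight of the symplectic class.

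The proofs use only the second moments of the gates and their invariance under clock and shift matrices. They therefore also hold for uniformly random two-qubit Clifford gates. Lemma 1 is independent of the dynamics, and can be applied wherever mean purities are computable, for example to random tensor networks.

Several questions remain open. At $p_*$ we have only a lower bound on the entropy, and below $p_*$ we have not determined its exact density. Theorem 1 takes the depth to infinity first, and does not describe the approach to this limit on polynomial time scales. Finally, the entanglement within the Kramers doublet of the symplectic class, and circuits with COE or CSE gates in every layer, are not covered by our solution.

## Appendix A: Action of the transfer matrix on Pfaffians

We prove Lemma 3 with the Grassmann method for planar Ising models [19]. By homogeneity we set $\alpha=1$, and by parity we may take $s_1=+1$. We encode a function $f$ as $\mathcal F(\theta)=\sum_Df(D)\theta^D$. Here $D$ is the set of domain walls, $f(D)$ is the value on the configuration whose first spin is $+1$, and the Grassmann variables in $\theta^D$ appear in increasing order.

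Arrange the spins of (9) on the ring $s_1,s_1',s_2,\dots,s_N,s_N'$. Call an edge occupied if its two spins differ.

- At the vertex $s_j'$, a new wall $j$ is present if exactly one of the two edges is occupied. The weights for zero, one and two occupied edges are $1$, $\delta$ and $\gamma$.
- At the vertex $s_{j+1}$, an old wall $j$ is present if exactly one of the two edges is occupied. All weights are one.

The closing edge $(s_1,s_1')$ is occupied when $s_1'=-1$, and then carries an extra factor $\eta$.

Give the vertex $s_j'$ incoming and outgoing Grassmann variables $\chi_j,\bar\chi_j$, and give the vertex $s_{j+1}$ variables $\omega_j,\bar\omega_j$. The first vertex is represented by

$$1+\gamma\chi_j\bar\chi_j+\delta\chi_j\theta_j+\delta\theta_j\bar\chi_j=\exp\big[\gamma\chi_j\bar\chi_j+\delta(\chi_j-\bar\chi_j)\theta_j\big].$$

The second is represented by $e^{\omega_j\bar\omega_j}$, multiplied by $\phi_j=\omega_j+\bar\omega_j$ if the old wall is present. Each edge is integrated with the weight $e^{\bar\chi_j\omega_j}$ or $e^{\bar\omega_j\chi_{j+1}}$. This gives one if both or neither of its variables occur, and zero otherwise.

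When the vertex factors are multiplied in their order along the ring, the two variables of each occupied edge are adjacent and correctly ordered, and the $\theta_j$ appear in increasing order. The only exception is the closing edge, for which reordering gives a factor $-1$. We therefore set $\chi_{N+1}=-\eta\chi_1$, which selects the momenta $\mathcal K_\eta$.

The generating function of $f_g$ is $\exp[\frac12\sum_{j,l}G(l-j)\theta_j\theta_l]$. Hence that of $\mathcal Tf_g$ is the integral of $e^{\mathcal S}$ over all edge variables, with

$$\mathcal S=\sum_j\big[\bar\chi_j\omega_j+\bar\omega_j\chi_{j+1}+\gamma\chi_j\bar\chi_j+\omega_j\bar\omega_j+\delta(\chi_j-\bar\chi_j)\theta_j\big]+\frac12\sum_{j,l}G(l-j)\phi_j\phi_l .$$

This Gaussian integral equals a constant $z$ times the exponential of the stationary value of $\mathcal S$. On plane waves $e^{ikj}$, the matrix $G(l-j)$ acts as $ig(k)$. The stationarity conditions are

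$$\omega=\gamma\chi+\delta\theta,\qquad e^{-ik}\bar\omega=\gamma\bar\chi+\delta\theta,\qquad\bar\chi=\bar\omega+ig\phi,\qquad e^{ik}\chi=\omega-ig\phi .$$

Eliminating $\chi$ and $\bar\chi$ leaves two equations with determinant $z(k)=\Delta+2\gamma g\sin k>0$. Their solution gives

$$\phi=\frac{\delta(1-\gamma)(1+e^{ik})}{z(k)}\,\theta,\qquad\bar\chi-\chi=\frac{2i\delta\sin k\;\theta+i(1-\gamma)(1+e^{-ik})\,g\phi}{\Delta}.$$

Differentiating the stationary value with respect to $\theta$ gives $ig'\theta=\delta(\bar\chi-\chi)$. Using $\Delta=(1-\gamma)^2+4\gamma\sin^2(k/2)$, we obtain

$$g'=\frac{2\delta^2\sin k+4\delta^2\cos^2(k/2)\,g}{\Delta+2\gamma g\sin k},$$

which is the stated map.

It remains to find $z$. Its square is the determinant of the quadratic form, and so equals $\prod_{k\in\mathcal K_\eta}z(k)$ up to a factor independent of $\gamma$. Here $z(-k)=z(k)$, while $z(0)=(1-\gamma)^2$ and $z(\pi)=(1+\gamma)^2$. Finally, $z=(\mathcal Tf_g)(+,\dots,+)$ is a polynomial in $\gamma$ that equals one at $\gamma=0$. This fixes both the factor and the sign of the square root, and gives the stated product. ∎

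## References

[1] Y. Li, X. Chen and M. P. A. Fisher, Phys. Rev. B **98**, 205136 (2018).

[2] B. Skinner, J. Ruhman and A. Nahum, Phys. Rev. X **9**, 031009 (2019).

[3] A. Chan, R. M. Nandkishore, M. Pretko and G. Smith, Phys. Rev. B **99**, 224307 (2019).

[4] A. Zabalo, M. J. Gullans, J. H. Wilson, S. Gopalakrishnan, D. A. Huse and J. H. Pixley, Phys. Rev. B **101**, 060301 (2020).

[5] Y. Bao, S. Choi and E. Altman, Phys. Rev. B **101**, 104301 (2020); arXiv:1908.04305.

[6] C.-M. Jian, Y.-Z. You, R. Vasseur and A. W. W. Ludwig, Phys. Rev. B **101**, 104302 (2020).

[7] R. Fan, S. Vijay, A. Vishwanath and Y.-Z. You, Phys. Rev. B **103**, 174309 (2021).

[8] Y. Li and M. P. A. Fisher, Phys. Rev. B **103**, 104306 (2021).

[9] X. Yu and X.-L. Qi, *Measurement-induced entanglement phase transition in random bilocal circuits*, arXiv:2201.12704.

[10] K. Anzai *et al.*, *Trajectory-ensemble interpretation of doubled-state dynamics in monitored quantum circuits*, arXiv:2612.14324.

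[11] T. Kalsi, A. Romito and H. Schomerus, *Three-fold way of entanglement dynamics in monitored quantum circuits*, arXiv:2201.12259.

[12] K. Khanna, A. Kumar, R. Vasseur and A. W. W. Ludwig, *Random quantum circuits with time-reversal symmetry*, arXiv:2501.13161.

[13] E. M. Rains, IEEE Trans. Inf. Theory **46**, 54 (2000).

[14] F. Verstraete, M. Popp and J. I. Cirac, Phys. Rev. Lett. **92**, 027901 (2004).

[15] F. G. S. L. Brandão and M. Horodecki, Commun. Math. Phys. **333**, 761 (2015).

[16] J. R. Stembridge, Adv. Math. **83**, 96 (1990).

[17] A. Nahum, S. Vijay and J. Haah, Phys. Rev. X **8**, 021014 (2018).

[18] J. Groeneveld, R. J. Boel and P. W. Kasteleyn, Physica A **93**, 138 (1978).

[19] S. Samuel, J. Math. Phys. **21**, 2806 (1980).
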